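# Nested Point Patterns and Birth-and-Catastrophe Processes: an Asymptotically Sharp Threshold for Repulsive Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repulsive pairwise interaction processes with a fixed number of points are considered. If one point blocks at most a fraction $\alpha$ of the space, the process with $n+1$ points can be obtained from the process with $n$ points by adding a point, for all $n$ up to $(1-o(1))/(2\alpha)$ as $\alpha\to0$. The constant $1/2$ is best possible for this class of models. The result follows from a combinatorial theorem. In a graph with $M$ vertices and maximal degree $\Delta$, the independent sets have the normalized matching (LYM) property up to size $(1-o(1))M/(2\Delta)$ as $M/\Delta\to\infty$, and the constant is best possible for every $\Delta\ge2$. Consequently, within this range, the point processes are equilibria of birth-and-catastrophe processes whose jump times ignore the positions of the points.

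## 1 Introduction

Point patterns are often built by adding one point at a time, while the models describing them are equilibrium distributions. Let $S$ be a Polish space with a diffuse probability measure $\lambda$, let $f:S\times S\to[0,1]$ be symmetric and measurable, and put

$$\phi(x)=\prod_{\{\xi,\eta\}\subseteq x}\bigl(1-f(\xi,\eta)\bigr),\qquad \alpha=\sup_{\xi\in S}\int f(\xi,\eta)\,\lambda(d\eta).\tag{1}$$

Let $\lambda_n$ be the distribution of $n$ independent points drawn from $\lambda$, and let $\kappa_n$ have unnormalised density $\phi$ with respect to $\lambda_n$. Strauss and hard core processes with $n$ points are of this form. We call $\kappa_n$ and $\kappa_{n+1}$ *nested* if there is a coupling of $X\sim\kappa_n$ and $Y\sim\kappa_{n+1}$ with $X\subset Y$. The obvious attempt is to add a point $\xi$ with density proportional to $\phi(X\cup\xi)$. This is random sequential adsorption, which does not stay in equilibrium (Widom 1966).

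The question of nesting is suggested by Berthelsen & Møller (2002). They replace the Poisson reference process by a mixture $\sum_n\pi_n\lambda_n$, and they simulate the resulting models by a process which grows by single births and occasionally loses all its points. In their perfect sampler every rejected birth becomes a catastrophe. The sampler requires $\pi_{n+1}/\pi_n$ to be non-decreasing, and they observe that its output is small unless the interaction is weak. One would like the positions of the newborn points to account for all the interaction, so that the total birth rate and the catastrophe rate depend only on the number of points. This is possible exactly when the $\kappa_n$ are nested.

We determine asymptotically how far nesting is guaranteed. For every model (1) it holds when $2n\alpha<1-2\alpha^{1/15}$. For every $\theta\in(1/2,1)$ it fails along a sequence of hard core models with $\alpha\to0$ and $n\alpha\to\theta$. The first condition is useful only for very small $\alpha$, so we also prove nesting whenever $(3n+2)\alpha<1$.

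These results are derived from corresponding statements about independent sets in graphs. There, nesting is the normalized matching property of Graham & Harper (1969), which is equivalent to the LYM inequality (Kleitman 1974). For each fixed maximal degree $\Delta\ge2$, the threshold density turns out to be exactly $1/(2\Delta)$.

We know of no earlier nesting result for general repulsive models at positive density. The comparison theorems of Preston (1977) and Georgii & Küneth (1997) require one conditional intensity at $x$ to lie below the other at every $y\supseteq x$, and this fails for two hard core models with the same radius. Nesting is known for independent log-concave counts given their sum (Efron 1965), and for strongly Rayleigh measures (Borcea, Brändén & Liggett 2009). However, a hard core model on a graph is strongly Rayleigh only if the graph is a disjoint union of cliques. Rapid mixing with a fixed number of points has been proved by Bubley & Dyer (1997), Kannan, Mahoney & Montenegro (2003), Alev & Lau (2020), and Jain, Michelen, Pham & Vuong (2023). It does not imply nesting: the last of these results covers densities at which our counterexample applies.

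The proof has three steps. First, a birth-and-death process with mean size $n$ yields strictly positive birth probabilities which almost map the $n$-point distribution to the $(n+1)$-point distribution. Second, the clans of ancestors of Ferrari, Fernández & Garcia (2002) show that the error changes very little when one point is moved. Third, an exchange process removes the error exactly, without destroying positivity. All three steps reach their limit at the density where the counterexample begins.

Section 2 states the result for graphs, and Section 3 proves it. Section 4 treats the spatial case and birth-and-catastrophe processes. Section 5 comments on what remains open.

## 2 Birth chains on graphs

Consider a graph with a vertex set $V$ of size $M$, in which all degrees are at most $\Delta$, where $\Delta\ge1$. Write $\xi\sim\eta$ for adjacency, and abbreviate $x\cup\{\xi\}$ and $x\setminus\{\xi\}$ by $x\cup\xi$ and $x\setminus\xi$. For $x\subseteq V$, let $N(x)$ be the set of vertices with a neighbour in $x$, and let $A(x)=V\setminus(x\cup N(x))$ be the set of available vertices. Let $\mathcal I_n$ be the family of independent sets of size $n$, and $\mu_n$ the uniform distribution on $\mathcal I_n$.

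Since $\mu_0$ and $\mu_1$ are always nested, we take $n\ge1$.

**Conditions:**

(i) $2n\Delta/M\le1-2(\Delta/M)^{1/15}$.

(ii) $(3n+2)(\Delta+1)<M$.

**Theorem 1.** *If (i) or (ii) holds, then $\mu_n$ and $\mu_{n+1}$ are nested.*

**Theorem 2.** *Let $\Delta\ge2$ and $1/(2\Delta)<\rho<1/(\Delta+1)$. There are graphs with maximal degree $\Delta$ and arbitrarily large $M$ for which $\mu_n$ and $\mu_{n+1}$ are not nested when $n=\lfloor\rho M\rfloor$.*

**Remarks:**

(a) Either condition gives $|A(x)|\ge M-n(\Delta+1)>0$ whenever $|x|\le n$. Hence $\mathcal I_{n+1}\ne\emptyset$.

(b) To prove nesting it suffices to find weights $w(x,\xi)\ge0$, for $x\in\mathcal I_n$ and $\xi\in A(x)$, not all zero, such that

$$\sum_{\xi\in A(x)}w(x,\xi)\ \text{ is constant on }\mathcal I_n,\qquad \sum_{\eta\in y}w(y\setminus\eta,\eta)\ \text{ is constant on }\mathcal I_{n+1}.\tag{2}$$

Indeed, if $(x,\xi)$ is drawn with probability proportional to $w$, then both $x$ and $x\cup\xi$ are uniform. We call the two sums the outflow and the inflow.

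(c) Suppose nesting holds for all $n<l$. Composing the couplings gives a Markov chain $Y_0\subset Y_1\subset\dots\subset Y_l$ with $Y_n\sim\mu_n$. An antichain $\mathcal A$ contains at most one of the $Y_n$, so we obtain the LYM inequality

$$\sum_{n=0}^{l}\frac{|\mathcal A\cap\mathcal I_n|}{|\mathcal I_n|}\le1 .$$

**Example 1:** Partial Steiner triple systems on $v$ points are the independent sets of a graph with $M=\binom v3$ and $\Delta=3(v-3)$. By Theorem 1, the uniformly random systems with $n$ triples form an increasing process for $n\le(1-o(1))v^2/36$.

## 3 Construction of the birth chain

Sections 3.1–3.4 prove Theorem 1 under condition (i), and throughout them

$$\varepsilon=1-2n\Delta/M\in(0,1).$$

Section 3.5 treats condition (ii), and Section 3.6 proves Theorem 2.

### 3.1 An auxiliary birth-and-death process

For $0\le p<1$, consider the hard core distribution, which gives an independent set $x$ probability proportional to $(p/(1-p))^{|x|}$. Let $m(p)$ be its mean size. A vertex is occupied with probability $p$ times the probability that none of its neighbours is occupied. Summing over the vertices gives $m(p)\ge p(M-\Delta m(p))$.

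Put $p_1=n/(M-n\Delta)$, so that $p_1\Delta=(1-\varepsilon)/(1+\varepsilon)<1$. The last inequality gives $m(p_1)\ge n$. By continuity we can fix $p\in(0,p_1]$ with $m(p)=n$. Then

$$c:=p\Delta\le1-\varepsilon=2n\Delta/M.\tag{3}$$

We define a jump process $X_t$ on *all* subsets of $V$. Each vertex $\zeta$ has a Poisson clock of rate 1, and each ring is independently declared an *attempt* with probability $p$. After a ring, $\zeta$ is occupied if the ring is an attempt and no neighbour of $\zeta$ is occupied. Otherwise $\zeta$ is vacant. With

$$D_\zeta h(x)=h(x\cup\zeta)-h(x\setminus\zeta),\qquad u(x,\zeta)=\mathbb 1[\zeta\notin N(x)],$$

the generator is

$$Lh(x)=\sum_{\zeta\in V}\bigl(p\,u(x,\zeta)-\mathbb 1[\zeta\in x]\bigr)D_\zeta h(x).$$

The hard core distribution is invariant and $\emptyset$ can be reached from every state, so the process converges exponentially fast to that distribution. Hence

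$$g(x)=\int_0^\infty\bigl(\mathbb E_x|X_t|-n\bigr)\,dt\quad\text{satisfies}\quad -Lg(x)=|x|-n.\tag{4}$$

Put

$$a(x,\xi)=D_\xi g(x),\qquad I(x)=\sum_{\eta\in x}a(x,\eta).$$

Note that $a(x,\xi)$ does not depend on whether $\xi\in x$. If $x\in\mathcal I_n$, then $u(x,\zeta)=1$ exactly for $\zeta\in x\cup A(x)$, and (4) becomes

$$\sum_{\xi\in A(x)}a(x,\xi)=\frac{1-p}{p}\,I(x),\qquad x\in\mathcal I_n.\tag{5}$$

Transporting mass along the gradient of a solution to a Poisson equation is an idea going back to Moser (1965). For birth-and-death processes, absolute values of such gradients are estimated by Wu (2004) and Schuhmacher & Stucki (2014). Here the sign is needed.

**Lemma 1.** *For all $x$ and $\xi$ we have $1-c\le a(x,\xi)\le1$. In particular, $\varepsilon|x|\le I(x)\le|x|$.*

*Proof.* Apply $D_\xi$ to (4), using $D_\xi u(\cdot,\zeta)(x)=-\mathbb 1[\zeta\sim\xi]\,u(x\setminus\xi,\zeta)$. For $x\ni\xi$ this gives

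$$a(x,\xi)-\bigl(La(\cdot,\xi)\bigr)(x)=1-p\sum_{\zeta\sim\xi}u(x\setminus\xi,\zeta)\,a(x\setminus\xi,\zeta).$$

The maximum $\overline a$ and the minimum $\underline a$ of $a$ are attained at pairs with $x\ni\xi$. The generator term is non-positive at a maximum and non-negative at a minimum. Thus

$$\overline a\le1+c\max(-\underline a,0),\qquad \underline a\ge1-c\max(\overline a,0).$$

If $\underline a<0$, these imply $(1-c^2)\underline a\ge1-c>0$, which is impossible. So $\underline a\ge0$, whence $\overline a\le1$ and $\underline a\ge1-c$. ∎

By (5), the positive weights $a(x,\xi)/I(x)$ have constant outflow. Their inflow is

$$H(y)=\sum_{\eta\in y}\frac{a(y,\eta)}{I(y\setminus\eta)}.$$

We use this formula for every $y\subseteq V$ with $|y|=n+1$, independent or not.

### 3.2 Clans of ancestors

We now show that $H$ varies slowly. Consider an attempt $\omega$ at a vertex $\zeta$ and a time $t$, and let $\eta\sim\zeta$. If the last ring at $\eta$ before $t$ is an attempt, that attempt is a *parent* of $\omega$. If $\eta$ has no ring before $t$, we say that $\eta$ *touches* $\omega$. Let $T_\omega$ be the set of vertices touching $\omega$.

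The *clan* $C_\omega$ consists of $\omega$, its parents, their parents, and so on. It is finite, as time starts at 0. A vertex touches the clan if it touches one of its members. None of these notions depends on the initial state.

**Lemma 2.** *For every vertex $\xi$,*

$$\mathbb E\sum_\omega|C_\omega|^2\,\mathbb 1[\xi\text{ touches }C_\omega]\le K:=3c\,\varepsilon^{-5}.$$

*Proof.* The sum counts triples $(\omega,\omega',\omega'')$ such that $\xi$ touches $C_\omega$ and $\omega',\omega''\in C_\omega$. To each triple we assign a tree, made of chains in which each attempt is a parent of the next.

- Take a chain of $k\ge1$ attempts from an attempt touched by $\xi$ to $\omega$. Join its first member to an extra node at vertex $\xi$ and time 0.
- Follow a chain from $\omega'$ towards $\omega$ until it first meets the previous chain. This adds $i\ge0$ attempts, attached at one of $k$ places.
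- Do the same from $\omega''$. This adds $j\ge0$ attempts, attached at one of $k+i$ places.

The shape of the tree, including the places of attachment, and the attempts in it determine the triple.

Every node other than $\omega$ is the earlier end of exactly one edge. The two ends of an edge lie at adjacent vertices. If their times are $s<t$, the vertex of the earlier end has no ring in $(s,t)$. Two of these intervals belonging to the same vertex cannot overlap, because the later one begins with a ring.

By the multivariate Mecke formula, the expected number of trees of a given shape is therefore at most the sum over vertices and integral over times of $p^{k+i+j}\prod_{\text{edges}}e^{-(t-s)}$. Root the tree at the extra node and integrate out one leaf at a time. Each attempt contributes at most $p\Delta=c$. Summing over shapes, we obtain the bound

$$\sum_{k\ge1}\sum_{i,j\ge0}k(k+i)c^{k+i+j}=\frac{c(1+2c)}{(1-c)^5}\le K.\qquad∎$$

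**Lemma 3.** *Put $J(x)=I(x)-|x|$. For all $z\subseteq V$ and $\xi\notin z$,*

$$|D_\xi J(z)|\le2K,\qquad \sum_{\eta\in z}|D_\xi D_\eta g(z)|\le2K,\qquad \sum_{\eta\in z}|D_\xi D_\eta J(z)|\le8K.$$

*Proof.* Let $\chi_\omega(x)$ be the indicator that the attempt $\omega$ succeeds when $X_0=x$. It succeeds if and only if $x\cap T_\omega=\emptyset$ and none of its parents succeeds. Hence $\chi_\omega(x)$ depends on $x$ only through which of the sets $T_{\omega'}$, $\omega'\in C_\omega$, meet $x$.

An initial point or a successful attempt occupies its vertex until the next ring there. This waiting time has mean 1 given the past. Consequently

$$g(x)-g(\emptyset)=|x|+\mathbb E\sum_\omega\bigl(\chi_\omega(x)-\chi_\omega(\emptyset)\bigr),$$

with absolute convergence by Lemma 2. It follows that

$$J(x)=\mathbb E\sum_\omega\psi_\omega(x),\qquad\text{where}\quad \psi_\omega(x)=\sum_{\eta\in x}D_\eta\chi_\omega(x).$$

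Fix $\omega$, put $s=|C_\omega|$, and let $T$ range over the $s$ sets $T_{\omega'}$. For $\eta\in x$, we can have $D_\eta\chi_\omega(x)\ne0$ only if $x\cap T=\{\eta\}$ for some $T$. Thus $\sum_{\eta\in x}|D_\eta\chi_\omega(x)|\le s$ for every $x$, and so

$$|\psi_\omega|\le s,\qquad |D_\xi\psi_\omega(z)|\le2s,\qquad \sum_{\eta\in z}|D_\xi D_\eta\chi_\omega(z)|\le2s.$$

At most $2s$ points $\eta\in z$ belong to some $T$ with $|z\cap T|\le2$. Let $\eta$ be any other point of $z$, and let $x\supseteq z$. Every $T$ containing $\eta$ contains at least three points of $x$. Deleting $\eta$ therefore changes neither $\chi_\omega(x)$ nor any $\chi_\omega(x\setminus\eta')$, and hence $D_\eta\psi_\omega(x)=0$. Taking $x=z$ and $x=z\cup\xi$, we conclude that

$$\sum_{\eta\in z}|D_\xi D_\eta\psi_\omega(z)|\le2s\cdot4s.$$

All differences involving $D_\xi$ vanish unless $\xi$ touches $C_\omega$. Summing over $\omega$ and applying Lemma 2 gives the three bounds. ∎

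**Lemma 4.** *For all $y,y'\subseteq V$ of size $n+1$,*

$$|H(y)-H(y')|\le\delta\,|y\setminus y'|,\qquad\text{where}\quad \delta=\frac{1722\,\Delta}{\varepsilon^{13}\,nM}.$$

*Proof.* Since $H$ is defined on all sets of size $n+1$, it suffices to take $y=z\cup\xi$ and $y'=z\cup\xi'$ with $|z|=n$. As $\sum_{\eta\in y}a(y,\eta)=I(y)$, we have

$$H(y)=1+\sum_{\eta\in y}\frac{a(y,\eta)\,d(y,\eta)}{I(y)\,I(y\setminus\eta)},\qquad d(y,\eta)=I(y)-I(y\setminus\eta)=1+D_\eta J(y).$$

For $\eta\in y$, put $\eta'=\eta$ if $\eta\in z$, and $\eta'=\xi'$ if $\eta=\xi$. Lemmas 1 and 3 give $|d|\le1+2K$ and

$$\sum_{\eta\in y}|a(y,\eta)-a(y',\eta')|\le4K+c\le5K,\qquad \sum_{\eta\in y}|d(y,\eta)-d(y',\eta')|\le16K+4K.$$

They also give $|I(y)-I(y')|\le4K$ and $|I(y\setminus\eta)-I(y'\setminus\eta')|\le4K$. All these values of $I$ are at least $\varepsilon n$. Comparing first the numerators and then the denominators, and using $n+1\le2n$, we get

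$$|H(y)-H(y')|\le\frac{5K(1+2K)+20K}{(\varepsilon n)^2}+2n(1+2K)\frac{8K}{(\varepsilon n)^3}\le\frac{41K(1+2K)}{\varepsilon^3n^2}.$$

Finally, (3) gives $K\le6n\Delta/(M\varepsilon^5)$ and $1+2K\le7\varepsilon^{-5}$. ∎

### 3.3 Coupling construction for an exchange process

The exchange process $Z_t$ lives on $\mathcal I_{n+1}$. In state $y$, for each $\eta\in y$ and each $\zeta\in A(y\setminus\eta)$, the point $\eta$ moves to $\zeta$ at rate 1. The idle move $\zeta=\eta$ is allowed. The rates are symmetric, so $\mu_{n+1}$ is invariant.

The following coupling refines those of Bubley & Dyer (1997) and Kannan et al. (2003). Moves onto points of the other configuration allow us to replace $\Delta+1$ by $\Delta$.

**Lemma 5.** *Copies $Z_t$ and $Z_t'$ started in $y$ and $y'$ can be coupled so that*

$$\mathbb E|Z_t\setminus Z_t'|\le e^{-\varepsilon Mt}\,|y\setminus y'|.$$

*Proof.* In a state $(y,y')$, put $z=y\cap y'$, $U=y\setminus z$ and $U'=y'\setminus z$. Let $k=|U|=|U'|$ be the distance, so that $|z|=n+1-k$. We specify the joint moves and bound the drift of the distance.

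*Points outside $z$.* Fix a bijection $\eta\mapsto\eta'$ from $U$ to $U'$. Let $\eta$ and $\eta'$ move together to each $\zeta\in A(y\setminus\eta)\cap A(y'\setminus\eta')$, and let their other moves happen separately. None of these transitions increases the distance, since $z$ remains in both sets.

Consider a vertex

$$\zeta\notin z\cup N(z)\cup N(U\setminus\eta)\cup N(U'\setminus\eta').$$

If $\zeta\in U'\setminus\eta'$, then $\eta$ can move to $\zeta$ alone. If $\zeta\in U\setminus\eta$, then $\eta'$ can move to $\zeta$ alone. Otherwise both move to $\zeta$ together. In each case $\zeta$ joins the intersection. So each of the $k$ pairs decreases the distance at a rate of at least

$$M-|z|(\Delta+1)-2(k-1)\Delta.$$

*Points of $z$.* Let $\eta\in z$ move in both copies together to each $\zeta\in A(y\setminus\eta)\cap A(y'\setminus\eta)$. This preserves the distance. A destination available only in the first copy either belongs to $U'$, in which case we call it good, or belongs to $N(U')\setminus U$, in which case we call it bad.

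Let $e$ be the number of edges between $U$ and $U'$. Every point of $U'$ without a neighbour in $U$ is good. Hence there are at least $k-e$ good destinations and at most $k\Delta-e$ bad ones. The same holds for the second copy.

Pair good moves of the two copies as far as possible, do likewise with bad moves, and let the remaining moves happen separately. A good pair decreases the distance by 1, and a single good move preserves it. A bad pair or a single bad move increases it by at most 1. The contribution of $\eta$ to the drift is thus at most $(k\Delta-e)-(k-e)=k(\Delta-1)$.

The total drift is at most

$$k\bigl[\,|z|(\Delta-1)+|z|(\Delta+1)+2(k-1)\Delta-M\,\bigr]=-k(M-2n\Delta)=-\varepsilon Mk.\qquad∎$$

### 3.4 Correction of the inflow

*Proof of Theorem 1 under (i).* Let $\bar H$ be the mean of $H$ under $\mu_{n+1}$, and define

$$F(y)=\int_0^\infty\bigl(\mathbb E_yH(Z_t)-\bar H\bigr)\,dt,\qquad y\in\mathcal I_{n+1}.$$

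By Lemmas 4 and 5, the integral converges and

$$|F(y)-F(y')|\le\frac{\delta}{\varepsilon M}\,|y\setminus y'|.\tag{6}$$

For $x\in\mathcal I_n$ and $\xi\in A(x)$, put

$$w(x,\xi)=\frac{a(x,\xi)}{I(x)}+v(x,\xi),\qquad v(x,\xi)=\sum_{\zeta\in A(x)}\bigl(F(x\cup\zeta)-F(x\cup\xi)\bigr).\tag{7}$$

By antisymmetry, $v$ has outflow zero. So $w$ has outflow $(1-p)/p$, by (5). The inflow of $v$ at $y$ is the generator of the exchange process applied to $F$, which equals $\bar H-H(y)$. So $w$ has inflow $\bar H$, and (2) holds.

It remains to check the sign. Lemma 1 gives $a(x,\xi)/I(x)\ge\varepsilon/n$. Condition (i) says that $\varepsilon^{15}\ge2^{15}\Delta/M$, and hence by (6),

$$|v(x,\xi)|\le\frac\delta\varepsilon=\frac{1722\,\Delta}{\varepsilon^{15}M}\cdot\frac\varepsilon n\le\frac{\varepsilon}{2n}.$$

Thus $w\ge\varepsilon/(2n)>0$. ∎

Since also $a(x,\xi)/I(x)\le1/(\varepsilon n)$, the resulting birth probabilities are within a factor $3/\varepsilon^2$ of the uniform distribution on $A(x)$.

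### 3.5 Graphs of moderate size

*Proof of Theorem 1 under (ii).* Put $B=\Delta+1$, and consider the bipartite inclusion graph on $\mathcal I_n\cup\mathcal I_{n+1}$. Given $x,x'\in\mathcal I_n$, condition (ii) lets us choose greedily a set $x''\in\mathcal I_n$ inside $A(x\cup x')$. Both $x$ and $x'$ can be turned into $x''$ by alternately adding and deleting a point. So the inclusion graph is connected.

Solving the discrete Poisson equation on this graph, we obtain a function $h$ such that $w(x,\xi)=h(x\cup\xi)-h(x)$ has inflow 1 and outflow $r=|\mathcal I_{n+1}|/|\mathcal I_n|$ everywhere. We show that $w\ge0$.

Fix $x\in\mathcal I_n$ and $\xi\in A(x)$, and put $y=x\cup\xi$. For $\eta\in x$ and $\zeta\in A(y)$, write $x_{\eta\zeta}=(x\setminus\eta)\cup\zeta$. Since $w$ is a gradient,

$$w(x,\xi)-w(y\setminus\eta,\eta)+w(y\setminus\eta,\zeta)-w(x_{\eta\zeta},\xi)+w(x_{\eta\zeta},\eta)-w(x,\zeta)=0.$$

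Sum over $\eta\in x$, and use that the inflows at $y$ and at $x\cup\zeta$ equal 1. This gives

$$w(x,\xi)+\sum_{\eta\in x}\bigl[w(x,\xi)-w(x_{\eta\zeta},\xi)\bigr]=(n+1)w(x,\zeta)-\sum_{\eta\in x}w(y\setminus\eta,\zeta).$$

For $\eta\in y$, let $k_\eta$ be the sum of $w(y\setminus\eta,\zeta)$ over $\zeta\in A(y\setminus\eta)\setminus A(y)$. This sum has at most $B$ terms. Summing the last identity over $\zeta\in A(y)$ yields

$$|A(y)|\,w(x,\xi)+\sum_{\eta\in x}\sum_{\zeta\in A(y)}\bigl[w(x,\xi)-w(x_{\eta\zeta},\xi)\bigr]=r-(n+1)k_\xi+\sum_{\eta\in x}k_\eta .\tag{8}$$

Let $w_+=\max w>0$, and suppose that $\min w=-w_-<0$. Evaluate (8) at a maximum and at a minimum, using $|A(y)|\ge M-(n+1)B$. We get

$$\bigl(M-(n+1)B\bigr)w_+\le r+(n+1)Bw_-+nBw_+,$$

$$\bigl(M-(n+1)B\bigr)w_-\le-r+(n+1)Bw_++nBw_-.$$

Adding these gives $M\le(3n+2)B$, contrary to (ii). ∎

### 3.6 Optimality

The counterexample is a star placed beside many cliques. Davies & Perkins (2021) use disjoint cliques in a similar way, to create a large effective activity at a given density.

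*Proof of Theorem 2.* Take the disjoint union of a star with $\Delta$ leaves and $m$ cliques of size $\Delta+1$, so that $M=(m+1)(\Delta+1)$. The cliques carry $e_k=\binom mk(\Delta+1)^k$ independent sets of size $k$. Under $\mu_n$, the centre of the star is occupied with probability $1/(1+W_n)$, where

$$W_n=\sum_{j=0}^\Delta\binom\Delta j\frac{e_{n-j}}{e_{n-1}}.$$

Nesting would imply $W_{n+1}\le W_n$.

Let $m\to\infty$ with $n=\lfloor\rho M\rfloor$, and put $\theta=\rho(\Delta+1)<1$. For $k=n+O(1)$, the ratios $t_k=e_{k-1}/e_k=k/((\Delta+1)(m-k+1))$ satisfy

$$t_k\to t:=\frac\rho{1-\theta},\qquad m\Bigl(\frac{t_{k+1}}{t_k}-1\Bigr)\to\sigma:=\frac1\theta+\frac1{1-\theta}.$$

The ratio $e_{n-j}/e_{n-1}$ is $1/t_n$ for $j=0$, and a product of $j-1$ consecutive $t_k$ for $j\ge1$. Therefore

$$m(W_{n+1}-W_n)\to\sigma\sum_{j=0}^\Delta(j-1)\binom\Delta jt^{j-1}=\frac\sigma t\,(1+t)^{\Delta-1}\bigl((\Delta-1)t-1\bigr).$$

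The limit is positive exactly when $\rho>1/(2\Delta)$. ∎

## 4 Spatial birth-and-catastrophe processes

### 4.1 The spatial case

We return to the model (1), and let $n\ge1$.

**Theorem 3.** *If $2n\alpha<1-2\alpha^{1/15}$ or $(3n+2)\alpha<1$, then $\kappa_n$ and $\kappa_{n+1}$ are nested. The coupling can be chosen so that, given the $n$ points $x$, the new point has a density $q_n(x,\cdot)$ with respect to $\lambda$.*

*Conversely, for every $\theta\in(1/2,1)$ there is a sequence of hard core models and integers $n$, with $\alpha\to0$ and $n\alpha\to\theta$, for which $\kappa_n$ and $\kappa_{n+1}$ are not nested.*

*Proof.* We approximate the model by random graphs, as in Friedrich et al. (2022). Since $\prod_i(1-f_i)\ge1-\sum_if_i$, we have

$$\int\phi\,d\lambda_{j+1}\ge(1-j\alpha)\int\phi\,d\lambda_j .$$

So $\kappa_n$ and $\kappa_{n+1}$ are well defined. Regard $\kappa_j$ as a symmetric measure on $S^j$.

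Draw $M$ independent points from $\lambda$, and join each pair $\xi,\eta$ independently with probability $f(\xi,\eta)$. Choose $\alpha'>\alpha$ satisfying the same strict inequality as $\alpha$, and put $\Delta=\lceil\alpha'M\rceil$. Given the position of a vertex, its degree is binomial with success probability at most $\alpha$. By Hoeffding's inequality and a union bound, all degrees are at most $\Delta$ with probability tending to 1. We condition on this event. For large $M$, condition (i) or (ii) holds.

Theorem 1 now gives uniform independent sets $X\subset Y$ of sizes $n$ and $n+1$. List the points of $X$ in random order, followed by the new point, and let $P_M$ be the distribution of this list on $S^{n+1}$.

Let $h$ be bounded and measurable on $S^j$. Before the conditioning, the average of $h\,\mathbb 1[\text{independent}]$ over all $j$-tuples of distinct vertices has mean $\int h\phi\,d\lambda^{\otimes j}$. Its variance is $O(1/M)$, because disjoint tuples give independent terms. Taking ratios, we see that the marginal of $P_M$ on the first $n$ coordinates converges weakly to $\kappa_n$, and that the symmetrisation $P_M^{\rm sym}$ converges weakly to $\kappa_{n+1}$.

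As $P_M\le(n+1)!\,P_M^{\rm sym}$, the sequence $P_M$ is tight. Any limit point $P$ has marginal $\kappa_n$ and symmetrisation $\kappa_{n+1}$, so it is the required coupling. It is symmetric in the first $n$ coordinates and satisfies $P\le(n+1)!\,\kappa_{n+1}$. This gives the density $q_n$.

For the converse, choose $\Delta$ with $(\Delta+1)/(2\Delta)<\theta$, and take the graphs of Theorem 2 with $\rho=\theta/(\Delta+1)$. Represent the vertices by small disjoint balls of equal volume in $\mathbb R^\Delta$. Place the centre of the star at the origin and its leaves at $0.9$ times the unit vectors. Let each clique be a distant cluster of diameter less than 1.

Let $\lambda$ be uniform on the union $S$ of the balls, and let $f(\xi,\eta)=\mathbb 1[\|\xi-\eta\|\le1]$. Then $\alpha=(\Delta+1)/M$, so $n\alpha\to\theta$. Under $\kappa_n$ the set of occupied balls has distribution $\mu_n$. Nesting of $\kappa_n$ and $\kappa_{n+1}$ would therefore contradict Theorem 2. ∎

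**Example 2:** Consider a Strauss process on the unit square, with $\lambda$ uniform and $f(\xi,\eta)=(1-\gamma)\mathbb 1[\|\xi-\eta\|\le R]$. Here $\alpha\le(1-\gamma)\pi R^2$. For $R=0.05$, the value used by Berthelsen & Møller (2002), Theorem 3 nests the patterns with up to 42 points for every $\gamma\in[0,1]$. For hard discs with $R\to0$, it gives nesting up to any area fraction below $1/8$.

### 4.2 Construction and equilibrium

Let $\pi$ be a distribution with support $\{0,\dots,l\}$, where $\int\phi\,d\lambda_l>0$. Let $\kappa$ have unnormalised density $\phi$ with respect to $\sum_n\pi_n\lambda_n$. Then

$$\kappa=\sum_{n=0}^l\tilde\pi_n\kappa_n,\qquad \tilde\pi_n\propto\pi_n\int\phi\,d\lambda_n.$$

Call a spatial birth-and-catastrophe process *count-driven* if its total birth rate $b_n$ and its catastrophe rate $d_n$ depend only on the current number $n$ of points, with $d_n>0$ for $n\ge1$.

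**Corollary.** *The distribution $\kappa$ is the equilibrium of a count-driven process if and only if $\kappa_n$ and $\kappa_{n+1}$ are nested for all $n<l$. In particular, this holds for every such $\pi$ if*

$$2(l-1)\alpha<1-2\alpha^{1/15}\qquad\text{or}\qquad(3l-1)\alpha<1.$$

*Proof.* Let $Q_n$ be the kernel describing a birth from a pattern with $n$ points. Invariance of $\kappa$ amounts to $b_l=0$ together with

$$\tilde\pi_{n+1}(b_{n+1}+d_{n+1})\,\kappa_{n+1}=\tilde\pi_nb_n\,\kappa_nQ_n\quad(n<l),\qquad \tilde\pi_0b_0=\sum_{n\ge1}\tilde\pi_nd_n.\tag{9}$$

The first equation forces $\kappa_nQ_n=\kappa_{n+1}$, which is nesting.

Conversely, given such kernels, take $d_n=1$ and $b_n=\sum_{j>n}\tilde\pi_j/\tilde\pi_n$. Then (9) holds. Catastrophes occur at rate 1, so the process converges to $\kappa$ from every state with at most $l$ points. The last assertion follows from Theorem 3. ∎

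Under either numerical condition in the corollary, the process is started in equilibrium as follows, where $q_0\equiv1$.

(I) Draw $N\sim\tilde\pi$.

(II) Starting from $Y_0=\emptyset$, obtain $Y_{n+1}$ from $Y_n$ by adding a point with density $q_n(Y_n,\cdot)$, for $n<N$.

(III) Return $Y_N\sim\kappa$.

No point is ever discarded, and the same chain serves for all $\pi$. For instance, suppose $\pi'$ has the same support and $\pi_n'/\pi_n$ is non-decreasing. Then the corresponding counts can be coupled with $N\le N'$, and $Y_N\subseteq Y_{N'}$ is a monotone coupling of the two point processes.

## 5 The general case

The constants $1/(2\Delta)$ and $1/2$ are optimal over the classes of models considered. A particular model, such as hard discs on a torus, may be nested at higher densities, and we have not determined its threshold. Nor do we know whether the error term in condition (i) can be removed, so that $2n\Delta\le M$ would suffice for every graph.

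For graphs, the birth probabilities are given by (7) in terms of two auxiliary jump processes. The spatial densities $q_n$ are obtained by a compactness argument. We make no claim about the cost of evaluating either, and an efficient implementation of step (II) is left open.

Finally, the proofs use the pairwise form of the interaction, both in the passage to graphs and in Lemma 3. Whether the threshold $1/2$ persists for repulsive interactions of higher order is not settled here.
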